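\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Competitive Ratio of Incremental Maximum Flow\\
in Directed Networks with Bounded Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study in which order to build the edges of a directed network so that, for
every budget, the edges built so far carry nearly as much $s$-$t$-flow as the
best subnetwork within that budget. For capacities in $[1,M]$, Disser, Klimm,
Lutz, and Weckbecker placed the best competitive ratio of a deterministic order
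between $\max\{2,M\}$ and $2M$. We show that, with no restriction on running
time, it equals $\min\{2M,\lambda\}$ for every $M\geq1$, where
$\lambda=M+2-2/M+O(1/M^2)$ is the positive root of
$\lambda^3=M(\lambda^2+2\lambda+2)$. In particular, the bound $2M$ is optimal if
and only if $M\leq(1+\sqrt3)/2$. For integral $M$ and integral capacities, we
show that the best ratio is $M+1$ and that it is attained in polynomial time.
\end{abstract}

\section{Introduction}

A transport or supply network usually goes into service long before its last
link is finished. Its planner faces a conflict. The links that give the earliest
connection may contribute nothing to a larger network, and whatever is spent on
them delays every later stage. This paper determines the worst-case cost of this
conflict when a network is judged by its maximum flow.

An instance of the \emph{incremental maximum flow problem} is a finite directed
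graph $G=(V,E)$, possibly with parallel edges, with distinct vertices $s,t$,
weights $w\colon E\to\R_{\geq0}$, and capacities $u\colon E\to[1,M]$. For
$S\subseteq E$, let $w(S)$ be the total weight of $S$, and let its \emph{value}
$f(S)$ be the maximum value of an $s$-$t$-flow in $(V,S)$. The optimum for a
budget $C\geq0$ is
\[
f^*(C):=\max\{f(S)\mid S\subseteq E,\ w(S)\leq C\}.
\]
An \emph{incremental solution} is an order $\pi$ of $E$. We write $\pi(C)$ for
its longest prefix of weight at most $C$, and we call $\pi$
\emph{$\rho$-competitive} if $f^*(C)\leq\rho f(\pi(C))$ for all $C\geq0$.

Disser, Klimm, Lutz, and Weckbecker~\cite[Section~4]{DKLW} proved that the best
ratio that can be guaranteed lies in $[\max\{2,M\},2M]$. Their lower bounds come
from two separate obstacles: a cheap path may block two disjoint paths, and a
cheap path may have small capacity. A small network shows that the two obstacles
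can be combined.

\begin{example}\label{ex:small}
Consider the following network on the vertices $s,x,y,t$.
\[
\begin{array}{c|cccccc}
e&(s,x)&(x,y)&(y,t)&(s,y)&(y,x)&(x,t)\\\hline
w(e)&0&1&0&2&0&2\\
u(e)&1&1&1&M&M&M
\end{array}
\]
A solution of finite ratio must contain $(x,y)$ at budget $1$. At budget $4$, it
therefore lacks $(s,y)$ or $(x,t)$ and has value at most $1$. The edges other
than $(x,y)$ have total weight $4$ and value $M+1$. Hence no solution is better
than $(M+1)$-competitive.
\end{example}

For integral capacities, this example turns out to be a worst case. With real
capacities, an order can also be forced to pay for an entire path that raises
the flow by less than one unit. Most of our work goes into measuring this second
effect.

\subsection{Our results}

Our main result closes the gap for every $M$. As in~\cite{DKLW}, solutions are
deterministic and the time needed to find them is not restricted. Let
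$\lambda=\lambda(M)$ be the positive solution of
\begin{equation}\label{eq:root}
\lambda^3=M(\lambda^2+2\lambda+2),\qquad\text{equivalently,}\qquad
\frac{\lambda}{M}=1+\frac2\lambda+\frac2{\lambda^2}.
\end{equation}
It is unique and increases with $M$. For $M_0:=(1+\sqrt3)/2\approx1.366$, we
have $\lambda(M_0)=2M_0$. Thus $\lambda<2M$ if and only if $M>M_0$.

\begin{theorem}\label{thm:main}
For every $M\geq1$, the smallest $\rho$ such that every directed network with
capacities in $[1,M]$ has a $\rho$-competitive incremental solution is
$\min\{2M,\lambda(M)\}$.
\end{theorem}

The ratio is about $3.48$ for $M=2$ and about $11.83$ for $M=10$, where the
previous ranges were $[2,4]$ and $[10,20]$. For large $M$, it is
$M+2-2/M+O(1/M^2)$.

\begin{corollary}
For directed networks with capacities in $[1,M]$, the upper bound $2M$
of~\cite{DKLW} can be improved if and only if $M>(1+\sqrt3)/2$.
\end{corollary}

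The solution behind our upper bound uses optimal subnetworks, and we do not
claim that it can be found efficiently. A greedy algorithm comes within an
additive $2/M$ of the best ratio, and it is optimal for integral capacities.

\begin{theorem}\label{thm:integral}
For directed networks with capacities in $[1,M]$, a
$\min\{2M,M+2\}$-competitive solution can be computed in polynomial time. For
integral $M$ and capacities in $\{1,\dots,M\}$, an $(M+1)$-competitive solution
can be computed in polynomial time, and no smaller ratio can be guaranteed.
\end{theorem}

The lower bounds in both theorems persist for unit weights
(Remark~\ref{rem:unit}).

In Section~\ref{sec:ub}, we prove the upper bound $\lambda$. Our solution
repeatedly completes a subnetwork of least weight per augmenting path. The
difficulty lies in its first few augmentations, which we obtain by exchanging
pieces of three augmenting paths along a shortest path. In
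Section~\ref{sec:lb}, we give the matching lower bound, using a network that
encodes a covering problem for intervals. In Section~\ref{sec:integral}, we
apply our tools to the greedy algorithm and to integral flows.

\subsection{Related work}

The closest work is that of Disser et al.~\cite{DKLW}, and we know of no later
improvement of their bounds for flows. Their upper bound uses the algorithm
\textsc{Quickest-Increment} of Kalinowski, Matsypura, and
Savelsbergh~\cite{KMS}, who maximize the sum of the flow values over time; see
also Goemans and Unda~\cite{GU} for this objective. Our
Lemma~\ref{lem:augment} extends the unit-capacity estimate
of~\cite[Lemma~4]{KMS}, and augmenting inside a fixed target network is the
heuristic \textsc{Quickest-to-Target} of~\cite{KMS}. Example~\ref{ex:small}
adapts the unit-capacity instance of~\cite{DKLW} by raising two capacities and
adding a backward edge.

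Bernstein et al.~\cite{BDGH} introduced a general framework for incremental
maximization under a cardinality constraint, which Disser et al.~\cite{DKSW}
developed further. Choosing the target of each phase by its density is an idea
used by Disser and Weckbecker~\cite{DW} for subadditive objectives and by
Bienkowski et al.~\cite{BBBCDL} for submodular ones. We use a rule of the same
kind. These guarantees do not carry over to flows, since edges that are
worthless separately may form a path together.

\section{Upper bound}\label{sec:ub}

We fix an instance and a target ratio $\rho$. A \emph{cut} is the set of edges
leaving a vertex set that contains $s$ but not $t$. A \emph{rival} of
$N\subseteq E$ is a set $H\subseteq E$ with $f(H)>\rho f(N)$. A step from $N$ to
$N'\supseteq N$ is \emph{safe} if $w(N')\leq w(H)$ for every rival $H$ of $N$. A
set is \emph{reachable} if it arises from $\emptyset$ by safe steps.

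\begin{lemma}\label{lem:reach}
If $E$ is reachable, then there is a $\rho$-competitive solution.
\end{lemma}

\begin{proof}
Let $\emptyset=N_0\subseteq\dots\subseteq N_k=E$ be a sequence of safe steps,
and let $\pi$ have every $N_i$ as a prefix. Given $C$, let $i$ be maximal with
$w(N_i)\leq C$. If $i=k$, then $\pi(C)$ is optimal. Otherwise, every rival of
$N_i$ has weight at least $w(N_{i+1})>C$, so
$f^*(C)\leq\rho f(N_i)\leq\rho f(\pi(C))$.
\end{proof}

Let $\kappa:=\min\{2,M\}$, so that $u(e)\leq\kappa\lfloor u(e)\rfloor$ for all
$e\in E$. The \emph{level} $g(N)$ is the maximum flow value in $N$ for the
capacities $\lfloor u(e)\rfloor$. It is an integer with
$g(N)\leq f(N)\leq\kappa g(N)$. For integers $j\geq0$, put
\[
n_j(H):=\Bigl\lceil\frac{f(H)-\kappa j}{M}\Bigr\rceil .
\]
For an integer $n$, we have $n_j(H)\geq n$ if and only if
$f(H)>\kappa j+(n-1)M$. Also, $n_j(H)-1\leq n_{j+1}(H)\leq n_j(H)$. We first
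show that $H$ offers $n_j(H)$ disjoint ways to advance from level~$j$.

\begin{lemma}\label{lem:augment}
Let $N,H\subseteq E$, and let $j\geq0$ and $n\geq1$ be integers with
$g(N)\geq j$.
\begin{enumerate}
\item If $n\leq n_j(H)$, there is $Q\subseteq H\setminus N$ with
$w(Q)\leq w(H\setminus N)/n$ and $g(N\cup Q)\geq j+1$.
\item If $0<\tau\leq1$ and $f(H)>(1+\tau)j+(n-1)M$, there is
$Q\subseteq H\setminus N$ with $w(Q)\leq w(H\setminus N)/n$ and
$f(N\cup Q)\geq j+\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), set $\tau:=1$. Let $y$ be an integral flow of value $j$ in $N$. Form an
auxiliary network in which the edges of $H\setminus N$ have capacity $1$. Add,
with capacity $n$, each $e\in N$ with $u(e)\geq y(e)+\tau$ and the reverse of
each $e\in N$ with $y(e)\geq1$.

Consider a vertex set $X$ with $s\in X$, $t\notin X$ that none of the added arcs
leaves. No flow of $y$ enters $X$, so exactly $j$ units leave it. Every $e\in N$
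leaving $X$ has $u(e)<y(e)+\tau$, and hence $y(e)=\lfloor u(e)\rfloor\geq1$.
These edges therefore have total capacity at most $\min\{\kappa,1+\tau\}\,j$. By
the assumption on $f(H)$, at least $n$ edges of $H\setminus N$ leave $X$.

Thus every cut of the auxiliary network has capacity at least $n$. We obtain $n$
simple $s$-$t$-paths such that each edge of $H\setminus N$ lies on at most one
of them. On one of these paths, the set $Q$ of edges from $H\setminus N$ has
weight at most $w(H\setminus N)/n$. We augment $y$ by $\tau$ along this path.
For $\tau=1$, the result is integral.
\end{proof}

When we complete a set $H$ starting from $N$, we measure our progress at
$N\subseteq N'\subseteq N\cup H$ by the \emph{reserve} $w(N)+w(H)-w(N')$. The
reserve starts at $w(H)$ and is always at least $w(H\setminus N')$. Applying
Lemma~\ref{lem:augment} with parameter $n$ therefore preserves at least a
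fraction $1-1/n$ of it.

\begin{corollary}\label{cor:complete}
If $g(N)\geq j$ and $n:=n_j(H)\geq1$, then there are sets
$N=N_0\subseteq\dots\subseteq N_n=N\cup H$ with $g(N_i)\geq j+i$ and
$w(N_i)\leq w(N)+i\,w(H)/n$ for all $i$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:augment}(i) with the parameters $n,n-1,\dots,1$, which is
possible since $n_{j+i}(H)\geq n-i$. After $i$ steps, the reserve is at least
$(1-i/n)w(H)$. Enlarge the last set to $N\cup H$.
\end{proof}

For the rest of this section, let $M>M_0$ and $\rho:=\lambda>1+\sqrt3$. We set
\[
a:=\lambda-M,\qquad b:=2M/\lambda .
\]

\begin{lemma}\label{lem:const}
The following statements hold.
\begin{enumerate}
\item $\lambda a=2M+b$ and $1<b<a<\kappa$.
\item $\lambda^2>5M$, \ $(a-1)\lambda^2\geq2M$, \ and \ $2(a-1)\lambda\geq M$.
\item If $\lambda\geq4$, then $a>\frac32$. If $\lambda<4$, then
$\lambda>\frac{13}{8}M$.
\item $\lambda^2>6M$ or $\lambda>\frac74M$.
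\end{enumerate}
\end{lemma}

\begin{proof}
Rearranging~\eqref{eq:root} gives $\lambda a=2M+b$, as well as
\[
a=2-\frac{2\lambda+4}{\lambda^2+2\lambda+2},\qquad
\frac{\lambda^2}{M}=\lambda+2+\frac2\lambda,\qquad
\frac{(a-1)\lambda}{M}=1-\frac{2}{\lambda^2}.
\]
Together with $\lambda<2M=\lambda b$, this yields (i). The three displayed
expressions increase with $\lambda$ in our range, whereas $\lambda/M$ decreases.
Statements (ii), (iii), and (iv) follow by evaluating at $\lambda=1+\sqrt3$,
$\lambda=4$, and $\lambda=2+\sqrt2$, respectively. At the last of these points,
$\lambda^2/M=6$ and $\lambda/M>7/4$.
\end{proof}

We now describe how to finish a solution that has had a good start. For an
integer $j$ with $1\leq j\leq g(N)$, let
\[
\gamma_j(N):=\min\Bigl\{\frac{w(H)}{n_j(H)}\Bigm| H\text{ is a rival of }N\Bigr\},
\]
with $\min\emptyset=\infty$. The denominators are positive, and $\gamma_j(N)$
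does not decrease when $j$ or $N$ grows. Put $m(H):=\lceil f(H)/\lambda\rceil$.
Given $N$ and $j$, we call a rival $H$ \emph{urgent} if
\[
w(H)<w(N)+(m(H)-j)\,\gamma_j(N).
\]
Informally, a rival is urgent if paying $\gamma_j(N)$ per level is too slow to
compete with it.

\begin{lemma}\label{lem:finish}
Let $N$ be reachable with $f(N)\geq\lambda$ and $g(N)\geq j\geq1$. Suppose that
$w(N)\leq(j+d)\gamma_j(N)$ with $d\in\{0,1\}$.
\begin{enumerate}
\item Every urgent rival $H$ has $n_j(H)<m(H)+d$.
\item If $af(N)\geq\kappa j+dM$, then no rival is urgent.
\item If no rival is urgent, then $E$ is reachable.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\gamma:=\gamma_j(N)$. If $n_j(H)\geq m(H)+d$, then
$w(H)\geq(m(H)+d)\gamma\geq w(N)+(m(H)-j)\gamma$. This is (i). Under the
assumption of (ii), every rival satisfies
\[
f(H)=(M+a)\frac{f(H)}{\lambda}>(m(H)-1)M+af(N)\geq\kappa j+(m(H)+d-1)M,
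\]
so it is not urgent by (i).

We prove (iii) by induction on $|E\setminus N|$. If $N$ has no rival, the step
to $E$ is safe. Otherwise, let $H$ attain $\gamma$, and take $N_0,\dots,N_n$
from Corollary~\ref{cor:complete}. For $i<n$, a rival $H'$ of $N_i$ is a rival
of $N$ with $m(H')\geq j+i+1$. Since it is not urgent,
$w(H')\geq w(N)+(i+1)\gamma\geq w(N_{i+1})$. Hence $N':=N\cup H\supsetneq N$ is
reachable. Its level is at least $j':=j+n$, and
$w(N')\leq(j'+1)\gamma\leq(j'+1)\gamma_{j'}(N')$. We have $f(H)>\kappa(j'-1)$
and $f(H)>\lambda^2$, so Lemma~\ref{lem:const}(ii) gives
\[
af(N')\geq f(H)+(a-1)\lambda^2\geq\kappa(j'-1)+2M\geq\kappa j'+M.
\]
By (ii) with $d=1$, the induction hypothesis applies to $N'$ and $j'$.
\end{proof}

It remains to find a good start. We may assume that there is an $s$-$t$-path.
Let $P$ be one of minimum weight, and let $L:=w(P)$. The step from $\emptyset$
to $P$ is safe and $f(P)\geq1$, so we are done if $f(E)\leq\lambda$. Otherwise,
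let $H_1$ be a lightest set with $f(H_1)>\lambda$, and define $\theta$ by
\[
w(H_1)=L+\theta .
\]
Then $P\cup S$ is reachable whenever $w(S)\leq\theta$.
Lemma~\ref{lem:augment}(i) with $N=\emptyset$ shows that
\begin{equation}\label{eq:L}
w(H)\geq n_0(H)\,L\qquad\text{for all }H\subseteq E.
\end{equation}
In particular, $\theta\geq L$, because $n_0(H_1)\geq2$.

\begin{lemma}\label{lem:easy}
If some $H$ with $f(H)>2\lambda$ has $w(H)\leq n_1(H)\,\theta$, then $E$ is
reachable.
\end{lemma}

\begin{proof}
Among the sets of value above $2\lambda$, let $H$ minimize
$\gamma:=w(H)/n_1(H)$. Then $L\leq\gamma\leq\theta$ by~\eqref{eq:L} and the
assumption. Corollary~\ref{cor:complete} with $N=P$ and $j=1$ gives sets
$N_0,\dots,N_n$ with $g(N_i)\geq i+1$ and $w(N_i)\leq L+i\gamma$. The set $N_1$
is reachable since $\gamma\leq\theta$. For $1\leq i<n$, a rival $H'$ of $N_i$
has $f(H')>(i+1)\lambda\geq\kappa+(i+1)M$. Therefore
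$w(H')\geq(i+2)\gamma\geq w(N_{i+1})$, and $N_n$ is reachable.

For $j:=n+1$, we have $w(N_n)\leq j\gamma\leq j\gamma_j(N_n)$ and
\[
af(N_n)\geq f(H)+2(a-1)\lambda\geq\kappa n+M\geq\kappa j.
\]
Lemma~\ref{lem:finish} with $d=0$ completes the proof.
\end{proof}

From now on, we may thus assume that
\begin{equation}\label{eq:theta}
w(H)\geq n_1(H)\,\theta\geq3\theta\qquad\text{whenever }f(H)>2\lambda .
\end{equation}
In particular, $L\leq\theta\leq\gamma_j(N)$ whenever $f(N)\geq2$. We distinguish
whether there is a set $H_2$ with
\begin{equation}\label{eq:H2}
f(H_2)>2M+b\qquad\text{and}\qquad w(H_2)\leq2L+\theta .
\end{equation}
If there is, we may not have time to complete $H_1$. The following exchange
argument shows that we can work towards $H_2$ instead.

\begin{lemma}\label{lem:exchange}
Assume~\eqref{eq:theta} and~\eqref{eq:H2}. There is $F\subseteq H_2\setminus P$
with $w(F)\leq2\theta$ such that $P\cup F$ is reachable, has value at least
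$b+1$, and has level at least $2$.
\end{lemma}

\begin{proof}
Let $P$ have vertices $v_0,\dots,v_q$ and edges $e_i=(v_{i-1},v_i)$. Call $e_i$
\emph{thin} if $u(e_i)<b$, \emph{medium} if $b\leq u(e_i)<b+1$, and \emph{thick}
otherwise. Give these edges the auxiliary capacities $1$, $2$, and $4$,
respectively, and give each edge of $H_2\setminus P$ auxiliary capacity $1$.

Every cut of $P\cup H_2$ has auxiliary capacity at least $4$. Indeed, a cut of
auxiliary capacity at most $3$ contains an edge of $P$ but no thick edge. Per
auxiliary unit, its edges in $P$ have true capacity at most $b$, and its other
edges at most $M$. Its true capacity is thus at most $b+2M$, which
contradicts~\eqref{eq:H2}.

For the auxiliary capacities, the residual network of the unit flow along $P$
therefore contains three simple $s$-$t$-paths that can carry one unit each at
the same time. Split these paths at the vertices of $P$. Each piece is either a
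residual arc of $P$ or a path in $H_2\setminus P$, which we call a
\emph{detour}. The detours of one path form a \emph{layer}. All detours are
pairwise edge-disjoint, and we identify a set of detours with its set of edges.

A detour from $v_x$ to $v_y$ \emph{spans} $e_i$ if $x<i\leq y$. Each of the
three paths must use $e_i$ forwards or contain a detour that spans $e_i$. Thin
and medium edges have residual capacities $0$ and $1$. Hence every thin edge is
spanned by all three layers, and every medium edge by at least two. We note two
facts about a set $D$ of detours.
\begin{enumerate}[label=(\alph*)]
\item If $D$ spans all thin edges, then $f(P\cup D)\geq b$. If it also spans all
medium edges, then $f(P\cup D)\geq2$.
\item If $D$ contains two layers, then $f(P\cup D)\geq b+1$ and
$g(P\cup D)\geq2$.
\end{enumerate}
For (a), we only need to consider cuts with a single edge of $P\cup D$. This
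edge is some $e_i$, and the cut separates $v_0,\dots,v_{i-1}$ from
$v_i,\dots,v_q$, so $D$ does not span $e_i$. For (b), every cut of $P\cup D$ has
auxiliary capacity at least $3$. It thus contains a thick edge, or three edges,
or a medium edge and one more edge.

It suffices to find sets of detours $S\subseteq T\subseteq F$ such that
\begin{itemize}[itemsep=1pt]
\item $S$ spans all thin edges, and $w(S)\leq\theta$;
\item $T$ spans all thin and medium edges, and $T=S$ or $w(T)\leq2L$;
\item $F$ contains two layers, and $w(F)\leq2\theta$.
\end{itemize}
Indeed, $P\cup S$ is then reachable. By (a), its rivals have value above
$\lambda b=2M$, and hence weight at least $3L$ by~\eqref{eq:L}. So $P\cup T$ is
reachable. Its rivals have weight at least $3\theta\geq L+2\theta$
by (a) and~\eqref{eq:theta}. So $P\cup F$ is reachable, and (b) gives the
remaining claims.

If two layers have total weight at most $2L$, let $S$ be the lighter one and let
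$T=F$ be their union. Assume now that any two layers weigh more than $2L$.

For $z=0,\dots,q$, we construct a partition $(S,S',R)$ of all detours. We also
assign the three layers bijectively to the three parts, so that the following
invariants hold.
\begin{enumerate}[label=(I\arabic*)]
\item $R$ is a subset of its layer.
\item Each part contains all detours of its layer that span some $e_i$ with
$i>z$.
\item Each of $S$ and $S'$ spans all thin and medium edges $e_i$ with $i\leq z$.
\end{enumerate}
For $z=0$, take the three layers. When passing from $z$ to $z+1$, we change
nothing if $e_{z+1}$ is thick or is spanned by both $S$ and $S'$. Otherwise, by
symmetry, assume that $S'$ does not span it. By (I2), neither does the layer of
$S'$. Hence the other two layers span $e_{z+1}$, and so do $S$ and $R$. Let
$R^+$ consist of the detours in the layer of $S'$ that span some $e_i$ with
$i>z+1$. By (I2), $R^+\subseteq S'$. These detours do not span $e_{z+1}$, so
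they span no earlier edge either. We move to the partition
\begin{equation}\label{eq:move}
\bigl(S,\ (S'\setminus R^+)\cup R,\ R^+\bigr)
\end{equation}
and swap the layers assigned to the last two parts. This establishes (I1)--(I3)
for $z+1$.

By (I2) and (I3), in every partition, each of $S$ and $S'$ spans all thin edges,
and its union with $R$ also spans all medium edges. By (I1), $S\cup S'$ contains
two layers. Call a partition \emph{balanced} if $w(S\cup R)>2L$ and
$w(S'\cup R)>2L$. As all detours together weigh at most $2L+\theta$, a balanced
partition has $w(S)<\theta$ and $w(S')<\theta$.

The first partition is balanced. If the last one is balanced as well, we use its
part $S$, with $T:=S$ and $F:=S\cup S'$. Otherwise, some move~\eqref{eq:move}
turns a balanced partition $(S,S',R)$ into an unbalanced one. The move does not
change the union of the last two parts, so $w(S\cup R^+)\leq2L$. We use $S$,
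with $T:=S\cup R^+$ and $F:=S\cup S'$.
\end{proof}

\begin{lemma}\label{lem:withH2}
Assume~\eqref{eq:theta}. If some $H_2$ satisfies~\eqref{eq:H2}, then $E$ is
reachable.
\end{lemma}

\begin{proof}
Take $F$ from Lemma~\ref{lem:exchange}, and put
$\tau:=b-1+(\kappa-a)/\lambda>0$. Then $\lambda(2+\tau)=3M+\kappa\leq3\lambda$,
so $\tau\leq1$. Since $\lambda\geq2$ and $\kappa-a\leq M-b$, we also have
$2(1+\tau)+M\leq2M+b<f(H_2)$. Lemma~\ref{lem:augment}(ii) with $j=n=2$ extends
$P\cup F$ to a set $N'\subseteq P\cup H_2$ with $f(N')\geq2+\tau$ and
\[
w(N')\leq L+\tfrac12\bigl(w(F)+w(H_2)\bigr)\leq\tfrac12(4L+3\theta).
\]
Rivals of $P\cup F$ have value above $\lambda(b+1)>\max\{3M,2\lambda\}$. They
thus have weight at least $\max\{4L,3\theta\}$, and $N'$ is reachable. Rivals of
$N'$ have value above $3M+\kappa$, and thus weight at least $4\theta$
by~\eqref{eq:theta}. It follows that $N:=P\cup H_2$ is reachable, because
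$w(N)\leq3L+\theta\leq4\theta$.

\paragraph{Case 1: $\lambda\geq4$.}
Here $f(N)>\lambda a>6$, so $g(N)\geq4$ and $af(N)\geq4\kappa$. We apply
Lemma~\ref{lem:finish} with $j=4$ and $d=0$.

\paragraph{Case 2: $\lambda<4$.}
Since $f(N)>2M$, we have $g(N)\geq3$, and we apply Lemma~\ref{lem:finish} with
$j=3$ and $d=1$. Suppose that $U$ is an urgent rival, and let $m:=m(U)$. Then
$n_0(U)\leq n_3(U)+3\leq m+3$. On the other hand,
\[
f(U)>\lambda^2a=2(\lambda+1)M>7M\qquad\text{and}\qquad
f(U)>(m-1)\lambda>\tfrac{13}{8}(m-1)M.
\]
These bounds force $m\in\{5,6,7\}$ and $n_0(U)=m+3$. By~\eqref{eq:L}
and~\eqref{eq:theta},
\[
w(N)+(m-3)\gamma_3(N)\leq\Bigl(\frac3{m+3}+\frac1{m+2}+\frac{m-3}{m}\Bigr)w(U).
\]
The factor is below $1$ for $m=5,6,7$, a contradiction. Thus no rival is urgent.
\end{proof}

\begin{lemma}\label{lem:withoutH2}
Assume~\eqref{eq:theta}. If no set satisfies~\eqref{eq:H2}, then $E$ is
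reachable.
\end{lemma}

\begin{proof}
Since $f(H_1)>a+M$, Lemma~\ref{lem:augment}(ii) with $j=1$, $n=2$, and
$\tau=a-1$ gives $Q\subseteq H_1$ with $w(Q)\leq(L+\theta)/2\leq\theta$ and
$f(P\cup Q)\geq a$. The set $P\cup Q$ is reachable. Its rivals have value above
$\lambda a=2M+b$, so they weigh more than $2L+\theta$. Hence $N:=P\cup H_1$ is
reachable, with $f(N)>\lambda$ and $w(N)\leq2L+\theta\leq3\theta$.

\paragraph{Case 1: $\lambda\geq4$.}
Here $g(N)\geq3$ and $af(N)>6\geq3\kappa$. We apply Lemma~\ref{lem:finish} with
$j=3$ and $d=0$.

\paragraph{Case 2: $\lambda<4$.}
We have $g(N)\geq2$. By Lemma~\ref{lem:finish} with $j=2$ and $d=1$, we are done
unless there is an urgent rival $U$. We show that such a rival can be completed
safely.

Let $m:=m(U)$ and $\gamma:=\gamma_2(N)$. Then $n_0(U)\leq n_2(U)+2\leq m+2$.
Together with $f(U)>\lambda^2>5M$ and $f(U)>\frac{13}{8}(m-1)M$, this forces
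$m\in\{4,5\}$ and $n_0(U)=m+2$. If $m=4$, then $\lambda^2<6M$, and if $m=5$,
then $4\lambda<7M$. Lemma~\ref{lem:const} now yields
\begin{equation}\label{eq:twocases}
\lambda^2>5M,\ \ \lambda>\tfrac74M\quad\text{if }m=4,\qquad\qquad
\lambda^2>6M,\ \ \lambda>\tfrac{13}{8}M\quad\text{if }m=5.
\end{equation}

We define $N=N_0\subseteq\dots\subseteq N_4=N\cup U$ by augmenting within $U$.
First apply Lemma~\ref{lem:augment}(i) for $j=2,\dots,m-2$ with $n=m+2-j$. This
gives level at least $m-1$ and leaves a reserve of at least $3w(U)/m$. Next
apply Lemma~\ref{lem:augment}(ii) with $j=m-1$, $n=m$, and $\tau=a-1$, which is
possible because $f(U)>(m-1)\lambda$. Call the result $N_1$. Obtain $N_2$ and
$N_3$ from Lemma~\ref{lem:augment}(i) with $(j,n)=(m-1,3)$ and $(j,n)=(m,2)$.
Tracking the reserve, we find
\[
w(N_{k+1})\leq w(N)+\phi_k\,w(U),\qquad
\phi_k:=1-\frac{(3-k)(m-1)}{m^2}\qquad(k=0,\dots,3).
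\]
The values of $N_0,\dots,N_3$ are at least $\lambda$, $m-2+a$, $m$, and $m+1$.
Using~\eqref{eq:twocases} and $\lambda a=2M+b>\frac52M$, we obtain
$\lambda f(N_k)>(m+1+k)M$ in each case. So every rival $H$ of $N_k$ has
$n_0(H)\geq p:=m+2+k$. By~\eqref{eq:L}, \eqref{eq:theta}, and the definition
of~$\gamma$,
\begin{equation}\label{eq:sigma}
w(N)\leq\sigma_p\,w(H)\quad\text{with}\quad\sigma_p:=\frac2p+\frac1{p-1},
\qquad\text{and}\qquad\gamma\leq\frac{w(H)}{p-2}.
\end{equation}
Urgency means that $w(U)<w(N)+(m-2)\gamma$. Therefore
\[
w(N_{k+1})\leq\Bigl((1+\phi_k)\sigma_p+\phi_k\frac{m-2}{p-2}\Bigr)w(H).
\]
The factor in parentheses takes the following values.
\[
\begin{array}{c|cccc}
&k=0&k=1&k=2&k=3\\\hline
m=4&473/480&331/336&1321/1344&247/252\\
m=5&2624/2625&1&899/900&359/360
\end{array}
\]
All four steps are thus safe, and $N_4$ is reachable.

Finally, \eqref{eq:sigma} for $H=U$ and $k=0$, combined with urgency, gives
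\[
w(N_4)\leq(1+\sigma_{m+2})\,w(U)
\leq\frac{1+\sigma_{m+2}}{1-\sigma_{m+2}}\,(m-2)\gamma .
\]
The right-hand side is $\frac{46}{7}\gamma$ for $m=4$ and $\frac{183}{23}\gamma$
for $m=5$, so it is at most $(m+3)\gamma$. From $f(U)>(m+1)M$, we get
$g(N_4)\geq m+2$ and
\[
af(N_4)\geq f(U)+(a-1)\lambda^2>(m+3)M\geq\kappa(m+2)+M.
\]
Lemma~\ref{lem:finish} applies to $N_4$ with $j=m+2$ and $d=1$.
\end{proof}

Lemmas~\ref{lem:easy}, \ref{lem:withH2}, and~\ref{lem:withoutH2} cover all
cases. With Lemma~\ref{lem:reach}, we obtain our upper bound.

\begin{theorem}\label{thm:ub}
For $M>M_0$, every directed network with capacities in $[1,M]$ has a
$\lambda(M)$-competitive incremental solution.
\end{theorem}

\section{Lower bound}\label{sec:lb}

In this section, we construct a network in which four budgets together rule out
every ratio below $\min\{2M,\lambda\}$. We describe it by intervals on a line.

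Divide $[0,24]$ into $49$ \emph{slots}, numbered from left to right: the $25$
integer \emph{points} and the $24$ open unit intervals between them, called
\emph{cells}. The network has vertices $s=v_0,v_1,\dots,v_{49}=t$. An interval
that consists of the slots $i,\dots,j$ stands for the edge $(v_{i-1},v_j)$. For
each $i$, there are also three \emph{backward edges} $(v_i,v_{i-1})$ of weight
$0$ and capacity $M$. The \emph{load} of a slot in $S\subseteq E$ is the total
capacity of the intervals in $S$ that contain it.

\begin{lemma}\label{lem:load}
The value $f(S)$ is at most the minimum load in $S$. Equality holds if $S$
contains all backward edges and the minimum load is at most $3M$.
\end{lemma}

\begin{proof}
The capacity leaving $\{v_0,\dots,v_{i-1}\}$ is the load of slot $i$. Every
other cut contains three backward edges.
\end{proof}

Let $1\leq\beta\leq\alpha\leq M$ and $\eps:=1/20$. We use the following
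intervals.
\begin{center}
\begin{tabular}{llcl}
\toprule
type&intervals&capacity&weight\\
\midrule
even point&$\{x\}$, $x$ even&$\alpha$&$0$\\
odd point&$\{x\}$, $x$ odd&$\beta$&$0$\\
cell&$(x,x+1)$, $x=0,\dots,23$&$1$&$1-\eps/24$\\
short&$(x-2,x+2)\cap[0,24]$, $x=0,2,\dots,24$&$M$&length, plus $6\eps$ for $(8,12)$\\
long&$(x,x+5)$, $x=0,\dots,19$&$M$&$5$\\
end&$[0,4)$ and $(20,24]$&$M$&$4+2\eps$\\
full&two copies of $[0,24]$&$M$&$24+8\eps$\\
\bottomrule
\end{tabular}
\end{center}
Intervals of the last four types are \emph{wide}. A \emph{tiling} is a set of
wide intervals that covers every cell exactly once. The short intervals form two
tilings,
\[
X=\{[0,2),(2,6),\dots,(18,22),(22,24]\},\qquad
Y=\{(0,4),(4,8),\dots,(20,24)\}.
\]
The tiling $X$ misses the points $2,6,\dots,22$, and $Y$ misses the points
$0,4,\dots,24$. We first bound the optimum from below.

\begin{lemma}\label{lem:opt}
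We have
\[
f^*(24-\eps)\geq1,\quad f^*(48+6\eps)\geq M+\alpha,\quad
f^*(48+16\eps)\geq2M,\quad f^*(72+4\eps)\geq2M+\beta .
\]
\end{lemma}

\begin{proof}
We include all edges of weight $0$ and apply Lemma~\ref{lem:load}. For the first
three budgets, take all cells, the set $X\cup Y$, and the two full intervals,
respectively. For the last budget, take the three tilings
\begin{gather*}
(0,5),\ (5,10),\ (10,15),\ (15,20),\ (20,24];\\
[0,2),\ (2,7),\ (7,12),\ (12,17),\ (17,22),\ (22,24];\\
[0,4),\ (4,9),\ (9,14),\ (14,19),\ (19,24).
\end{gather*}
Their total weight is $72+4\eps$, and no point is missed by two of them.
\end{proof}

A good solution will be forced to build $X$ or $Y$. The next lemma shows that
both are expensive to repair.

\begin{lemma}\label{lem:repair}
A set of wide intervals that contains $X$ or $Y$ and covers all even points has
weight at least $48+6\eps$.
\end{lemma}

\begin{proof}
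Suppose that the set contains $Y$. Put mass $2$ on the points $0$ and $24$, and
mass $4$ on each of $4,8,\dots,20$. No wide interval contains more mass than its
length. The intervals outside $Y$ must cover the entire mass of $24$, and
$w(Y)=24+6\eps$.

Suppose that the set contains $X$, which has weight $24$. Put mass $4$ on each
of $2,6,\dots,22$. Again, the total mass is $24$, it must be covered by the
remaining intervals, and no wide interval contains more mass than its length.
The point $10$ lies only in $(8,12)$, in long intervals, and in full intervals.
The weights of these exceed their masses by $6\eps$, $1$, and $8\eps$,
respectively. So the intervals outside $X$ weigh at least $24+6\eps$.
\end{proof}

\begin{theorem}\label{thm:lb}
The network above has no $\rho$-competitive incremental solution with
\[
\rho<\min\Bigl\{M+\alpha,\ \frac{2M}{\beta},\ \frac{2M+\beta}{\alpha}\Bigr\}.
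\]
\end{theorem}

\begin{proof}
Suppose that $\pi$ is such a solution. By Lemma~\ref{lem:opt}, its values at the
four budgets exceed $0$, $1$, $\beta$, and $\alpha$, respectively. By
Lemma~\ref{lem:load}, so do all loads.

At budget $24-\eps$, every cell must be covered. A wide interval costs at least
$1$ per cell, so $\pi(24-\eps)$ contains all $24$ cell edges. At any later
budget $C$, the wide intervals in $\pi(C)$ therefore weigh at most $C-24+\eps$.

At budget $48+6\eps$, every cell must lie in a wide interval. The set $W$ of
wide intervals built by then weighs at most $24+7\eps<25$. Since lengths are
integers, $W$ is a tiling. It does not consist of a full interval, which would
be too heavy.

At budget $48+16\eps$, the wide intervals weigh at most $24+17\eps<25$, so they
still form the set $W$. All loads exceed $\beta$, so $W$ covers every odd point.
A tiling misses every endpoint of its intervals other than $0$ and $24$, and
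every long interval has an odd endpoint. Thus $W$ consists of short and end
intervals. It follows that $W=X$, or that $W$ arises from $Y$ by possibly
replacing $(0,4)$ or $(20,24)$ with end intervals. Any replacement raises the
weight to at least $24+8\eps$. Hence $W\in\{X,Y\}$.

At budget $72+4\eps$, all loads exceed $\alpha$, so the wide intervals cover
every even point. They include $W$ and weigh at most $48+5\eps$. This
contradicts Lemma~\ref{lem:repair}.
\end{proof}

\begin{corollary}\label{cor:lb}
For every $M\geq1$, some directed network with capacities in $[1,M]$ has no
$\rho$-competitive solution with $\rho<\min\{2M,\lambda(M)\}$.
\end{corollary}

\begin{proof}
For $M\leq M_0$, take $\alpha=M$ and $\beta=1$. The bound of
Theorem~\ref{thm:lb} is then $\min\{2M,2+1/M\}=2M$. For $M>M_0$, take $\alpha=a$
and $\beta=b$. By Lemma~\ref{lem:const}(i), this choice is admissible and all
three terms equal $\lambda$.
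\end{proof}

\begin{remark}\label{rem:unit}
Example~\ref{ex:small} and Corollary~\ref{cor:lb} extend to unit weights. Give
the edges of weight $0$ positive rational weights with a small sum $\eta$, and
raise each budget used in the proof by $\eta$. If $\eta$ is small enough, the
same sets are affordable at these budgets as before. Now scale the weights to
integers, and replace each edge $e$ by a path of $w(e)$ edges of weight $1$ and
capacity $u(e)$. An unfinished path carries no flow. Hence the optimum values
are unchanged, and any order can be replaced, without loss, by one that builds
whole paths in their order of completion.
\end{remark}

\section{Application to integral flows}\label{sec:integral}

We finally use Lemma~\ref{lem:augment} to analyze
\textsc{Quickest-Increment}~\cite{KMS}, run on the capacities
$\lfloor u(e)\rfloor$. The algorithm starts with $N_0:=\emptyset$. For
$j=0,\dots,g(E)-1$, it takes as $N_{j+1}$ a lightest superset of $N_j$ with
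level at least $j+1$. It then adds all remaining edges.

If $g(N_j)>j$, nothing is added and the iteration can be skipped. Otherwise,
$N_{j+1}$ is found by a shortest-path computation in the residual network of a
maximum integral flow in $N_j$. Residual arcs have length $0$, and each edge
$e\notin N_j$ is available with length $w(e)$. At most $|E|$ iterations add
edges, so the running time is polynomial.

\begin{proof}[Proof of Theorem~\ref{thm:integral}]
Let $\rho:=M+\kappa=\min\{2M,M+2\}$, and let $H$ be a rival of $N_k$. Then
$f(H)>(M+\kappa)k$, so $n_j(H)\geq k+1$ for all $j\leq k$. By
Lemma~\ref{lem:augment}(i), the set $N_{k+1}$ exists, and each of the first
$k+1$ increments weighs at most $w(H)/(k+1)$. Hence $w(N_{k+1})\leq w(H)$. Thus
all steps are safe, the last set has no rival, and the solution is
$\rho$-competitive by the proof of Lemma~\ref{lem:reach}.

This argument and Lemma~\ref{lem:augment}(i) use $\kappa$ only through the
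inequality $u(e)\leq\kappa\lfloor u(e)\rfloor$. For integral capacities, they
therefore hold with $\kappa=1$, which gives the ratio $M+1$.
Example~\ref{ex:small} shows that this is best possible.
\end{proof}

Theorem~\ref{thm:main} now follows. The lower bound is Corollary~\ref{cor:lb}.
The upper bound is Theorem~\ref{thm:ub} for $M>M_0$. For $M\leq M_0$, it is the
bound $2M$ of~\cite{DKLW}, which is also contained in
Theorem~\ref{thm:integral}.

\end{document}
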